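# A CONVEX MINIMIZER THAT FORWARD GRADIENT METHODS CANNOT APPROACH IN NORM

Claude

*Autonomous unpublished manuscript*

Call a gradient method forward if each of its steps is a nonnegative combination of the negative gradients at the current and earlier iterates. This allows arbitrary nonnegative step sizes and momentum, however they are chosen. On every infinite dimensional real Hilbert space we construct a convex function with a Lipschitz gradient and a unique minimizer such that, for every other initial point, some ball around the minimizer is never entered by any forward method. We deduce that the gradient projection method can fail to converge strongly to the minimizer for all nonnegative step sizes and all nonoptimal initial points. This happens on every closed convex set with nonempty interior in such a space, and on the positive cone of $L^2(0,1)$. On that cone, viscosity iterations with a self-mapping of the cone need nonsummable parameters, whatever the nonnegative step sizes. For steps in the classical range, gradient projection solves every smooth convex problem on a set in norm exactly when the set is boundedly compact.

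Keywords: convex minimization, gradient projection, hybrid method, adaptive step size, momentum, strong convergence.

MSC2020: 90C25, 47H09, 47J25.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The metric projection $P_{\mathcal C}(x)$ of $x\in\mathcal H$ is the point of $\mathcal C$ characterized by
$$\langle x-P_{\mathcal C}(x),\,y-P_{\mathcal C}(x)\rangle\le 0,\quad \forall y\in\mathcal C. \tag{1}$$
We consider the problem
$$\min_{x\in\mathcal C}\varphi(x), \tag{2}$$
where $\varphi:\mathcal H\to\mathbb R$ is convex, $\nabla\varphi$ is $\varsigma$-Lipschitz continuous, and the solution set $\mathrm{Sol}(\mathcal C,\varphi)$ is nonempty. The gradient projection method for (2) is
$$x_0\in\mathcal C,\quad x_{n+1}=P_{\mathcal C}(x_n-\varpi_n\nabla\varphi(x_n)),\quad n\ge0. \tag{3}$$
With a constant step in $(0,2/\varsigma)$ it converges weakly. Xu [12] showed that the convergence need not be strong, and gave strongly convergent modifications. Zheng and Yin [13] studied the hybrid method
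$$x_{n+1}=P_{\mathcal C}(I-\varpi_n\nabla\varphi)P_{\mathcal C}\big(\tau_n\mu\psi(x_n)+(I-\tau_n\phi)x_n\big),\quad n\ge 0, \tag{4}$$
where $\psi$ is a contraction and $\phi$ is a strongly positive bounded linear operator. Their strong convergence theorem assumes, among other things, that $\tau_n\to0$ and $\sum_n\tau_n=\infty$.

It is natural to ask whether such a modification is needed at all, or whether better step sizes, an inertial term or a better initial point would do. For implicit steps, better step sizes do suffice. The resolvents of $\nabla\varphi$ tend to the projection onto the set of minimizers, so the proximal point method converges strongly if its parameters grow fast enough for the given problem. For explicit steps, long step sizes improve the order of convergence of the function values [1].

The known counterexamples leave the question open. Baillon [2] treated the gradient flow, Güler [8] the proximal point method and Hundal [10] alternating projections; see also [4]. Bauschke and Tung [5, 6] recently found simpler examples, which also cover Cesàro means. The closest result is [7], where FISTA and Nesterov's method are shown to fail to converge strongly. It allows arbitrary nonnegative momentum, with a fixed step size and with initial points on a distinguished family of rays. All these examples use specially chosen initial points. Kopecká and Paszkiewicz [11] obtained divergent products of three projections from every nonzero point, but the order of the factors is chosen for that point.

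In this paper we give one explicit function on which every choice of nonnegative step sizes and momentum fails, from every nonoptimal initial point (Theorem 3.1). The parameters may be unbounded and may be selected with full knowledge of the function. To our knowledge, failure from every nonoptimal point is new even for the gradient method with a constant step, for the gradient flow and for the proximal point method.

We then treat (3) on sets with nonempty interior (Theorem 3.2) and (4) on the positive cone of $L^2(0,1)$ (Theorem 3.3). For step sizes in $[0,2/\varsigma]$, we determine the sets on which (3) needs no modification (Theorem 3.4). Finally, we show that Theorem 3.1 becomes false if the admissible directions are widened by any positive angle (Proposition 3.1).

The use of a slowly turning, weakly null family of vectors goes back to the examples above. Our normalized monomials play the role of the Gaussian curve with harmonic mesh in [5]. We do not follow an individual orbit. Instead, we find moments of the iterate that no earlier gradient can decrease.

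## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We write $\operatorname{cone}A$ for the set of finite nonnegative combinations of elements of $A$, and $\operatorname{conv}A$ for the convex hull. The set $\mathcal P=\{x\in L^2(0,1):x\ge0\text{ a.e.}\}$ is the positive cone.

**Definition 2.1.** *A closed set is boundedly compact if each bounded sequence in it has a strongly convergent subsequence.*

**Lemma 2.1** ([3]). *Let $F:\mathcal H\to\mathbb R$ be continuous and convex, and let $\lambda>0$. For each $x$, the function $F+\frac1{2\lambda}\|x-\cdot\|^2$ has a unique minimizer $p$. The minimum value is a convex Fréchet differentiable function of $x$. Its gradient is $(x-p)/\lambda$, belongs to $\partial F(p)$, and is $\frac1\lambda$-Lipschitz continuous.*

**Lemma 2.2** ([12]). *In problem (2), let $\varpi\in(0,2/\varsigma)$. Then $P_{\mathcal C}(I-\varpi\nabla\varphi)$ is nonexpansive, its fixed point set is $\mathrm{Sol}(\mathcal C,\varphi)$, and its iterates converge weakly to a point of this set.*

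**Lemma 2.3** (special case of [13, Theorem 3.1]). *In problem (2), let $\psi:\mathcal C\to\mathcal C$ be a contraction, $\phi=I$, $\mu=1$ and $\varpi_n=\varpi\in(0,2/\varsigma)$. If $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum_n\tau_n=\infty$, then the sequence (4) converges strongly to a point of $\mathrm{Sol}(\mathcal C,\varphi)$.*

We also need the following standard estimate.

**Lemma 2.4.** *Let $A$ and $B$ be closed convex sets containing $0$, at Hausdorff distance at most $d$. Then $\|P_A(x)-P_B(x)\|^2\le 2d\|x\|$ for all $x$.*

*Proof.* Put $a=P_A(x)$ and $b=P_B(x)$. By (1),
$$\|a-b\|^2=\langle x-a,b-a\rangle+\langle x-b,a-b\rangle\le d\|x-a\|+d\|x-b\|\le2d\|x\|.\qquad\square$$

## 3. Main results

We begin with $\mathcal C=\mathcal H$ and the following general scheme.

**Algorithm 3.1.** *Take $x_0\in\mathcal H$. Given $x_0,\dots,x_n$, choose any numbers $\varpi_{n,0},\dots,\varpi_{n,n}\ge0$ and set*
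$$x_{n+1}=x_n-\sum_{k=0}^n\varpi_{n,k}\nabla\varphi(x_k). \tag{5}$$

We call a sequence obtained in this way a *forward sequence*.

**Remark 3.1.** The gradient method generates a forward sequence under any rule that gives nonnegative steps, including line searches and the Polyak and Barzilai–Borwein rules. So does the method
$$x_{n+1}=x_n+\beta_n(x_n-x_{n-1})-\varpi_n\nabla\varphi(x_n),\qquad x_{-1}=x_0,\quad\beta_n,\varpi_n\ge0,$$
and so do nonlinear conjugate gradient methods with nonnegative coefficients. Nesterov's method is $y_n=x_n+\beta_n(x_n-x_{n-1})$, $x_{n+1}=y_n-\varpi_n\nabla\varphi(y_n)$. Under the same conditions on $x_{-1},\beta_n,\varpi_n$, its sequence $x_0,y_0,x_1,y_1,\dots$ is forward.

**Theorem 3.1.** *Let $\mathcal H$ be infinite dimensional. There is a convex function $\varphi:\mathcal H\to\mathbb R$, with $8$-Lipschitz gradient and unique minimizer $0$, which has the following property. For every $x_0\ne0$ there is $r(x_0)>0$ such that every forward sequence starting at $x_0$ satisfies*
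$$\|x_n\|\ge r(x_0),\quad\forall n\ge0.$$

We construct the function first on $L^2(0,1)$. For $k\ge1$, put
$$z_k(t)=\sqrt k\,t^k,\qquad a_k=\sum_{j>k}3^{-j}(z_k-z_j),\qquad w_k=\sum_{j>k}3^{-j}=\tfrac12\,3^{-k}.$$
Let $V=\{-z_k:k\ge1\}\cup\{a_k:k\ge1\}$, and define
$$h(x)=\sup_{v\in V}\langle x,v\rangle,\qquad \varphi_0(x)=\min_{p}\Big\{\tfrac12h(p)^2+4\|x-p\|^2\Big\}. \tag{6}$$
We have
$$0<\langle z_j,z_k\rangle=\frac{\sqrt{jk}}{j+k+1}<\frac12. \tag{7}$$
Hence $\|a_k\|\le w_k$, and all elements of $V$ have norm at most $1/\sqrt2$. Since $a_k\to0$, the function $h$ is nonnegative. It is also continuous and convex. By Lemma 2.1, $\varphi_0$ is convex and has an $8$-Lipschitz gradient.

Write $m_k(x)=\langle x,z_k\rangle$. By the Weierstrass theorem, the $z_k$ span a dense subspace. Together with (7), this gives $m_k(x)\to0$ for every $x$. We measure the size of $x$ by
$$N(x)=\sup_{k\ge1}\max\{-m_k(x),\,3^{-k}m_k(x)\}.$$
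Then $0<N(x)\le\|x\|$ for $x\ne0$, and
$$-N(x)\le m_k(x)\le3^kN(x),\quad\forall k\ge 1. \tag{8}$$

**Lemma 3.1.** *If $n\ge k$, then $m_n(a_k)\le0$.*

*Proof.* We must show that
$$\sum_{j>k}3^{-j}\Big(\frac{\langle z_j,z_n\rangle}{\langle z_k,z_n\rangle}-1\Big)\ge0.$$
For $j>k$, the quotient equals $\sqrt{j/k}\,\frac{k+n+1}{j+n+1}$ and increases with $n$. So it suffices to take $n=k$. With $j=k+l$,
$$\frac{\sqrt j}{j+k+1}-\frac{\sqrt k}{2k+1}=\gamma_l\,l\,(k+1-\sqrt{jk}),\qquad \gamma_l=\frac1{(\sqrt j+\sqrt k)(j+k+1)(2k+1)}.$$
Since $\sqrt{jk}\le k+l/2$, this is at least $\gamma_l\,l(1-l/2)$. That in turn is at least $\gamma_1\,l(1-l/2)$, because $\gamma_l\le\gamma_1$ and $1-l/2\le0$ for $l\ge2$. Finally,
$$\sum_{l\ge1}3^{-l}\,l\,(1-l/2)=\tfrac34-\tfrac12\cdot\tfrac32=0.\qquad\square$$

For $x\neq0$, let $p$ be the minimizer in (6), let $s=h(p)$, and let
$$V(x)=\{v\in V:\langle p,v\rangle=s\}.$$
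We keep this meaning of $p$ and $s$ in Lemmas 3.2, 3.3 and 3.5. We also set $V(0)=\emptyset$.

**Lemma 3.2.** *The unique minimizer of $\varphi_0$ is $0$. If $x\ne0$, then $s>0$, the set $V(x)$ is finite and nonempty, and*
$$\nabla\varphi_0(x)=8(x-p)\in s\operatorname{conv}V(x). \tag{9}$$
*Moreover,*
$$m_k(p)\ge-s,\qquad |m_k(x)-m_k(p)|\le s/16,\quad\forall k\ge1. \tag{10}$$

*Proof.* We first show that $h(u)>0$ for $u\ne0$. This is clear if some $m_k(u)$ is negative. Otherwise $\{m_k(u)\}$ is a nonnegative, nonzero null sequence. At an index $k$ where it is largest, we have $\langle u,a_k\rangle>0$.

By Lemma 2.1, $\nabla\varphi_0(x)=8(x-p)\in h(p)\,\partial h(p)$. Thus $p=0$ forces $x=0$. For $x\ne0$ we therefore have $s>0$ and $\varphi_0(x)>0=\varphi_0(0)$.

Only finitely many of the numbers $-m_k(p)$ and $\langle p,a_k\rangle$ exceed $s/2$, and $V$ is bounded. So $h$ is a maximum of finitely many linear functions near $p$, and $\partial h(p)=\operatorname{conv}V(x)$. This proves (9).

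The first inequality in (10) holds because $-z_k\in V$. The second follows from (9) and $|\langle v,z_k\rangle|\le\frac12$ for $v\in V$. □

The next two lemmas describe what happens once $V(x)$ contains one of the vectors $a_k$.

**Lemma 3.3.** *If $a_T\in V(x)$, then $m_T(x)\ge N(x)$, and $m_T(x)\ge(1-3^{-T})\,m_k(x)$ for all $k\le T$.*

*Proof.* Put $b=m_T(p)$. The equation $\langle p,a_T\rangle=s$ can be written as
$$(1-w_T)s+\sum_{j>T}3^{-j}\big(m_j(p)+s\big)=w_Tb. \tag{11}$$
All terms on the left are nonnegative by (10). Hence $0<s\le2w_Tb=3^{-T}b$.

Let $B_j=s-\langle p,a_j\rangle$, so that $B_j\ge0$ and $B_T=0$. The definition of $a_j$ gives $a_{j+1}-a_j=w_j(z_{j+1}-z_j)$. Thus, for $k<T$,
$$b-m_k(p)=\sum_{j=k}^{T-1}\frac{B_j-B_{j+1}}{w_j}=\frac{B_k}{w_k}+\sum_{j=k+1}^{T-1}\Big(\frac1{w_j}-\frac1{w_{j-1}}\Big)B_j\ge0.$$
With $\varepsilon=3^{-T}/16$, (10) now gives
$$m_T(x)\ge(1-\varepsilon)b,\qquad m_k(x)\le(1+\varepsilon)b\quad(k\le T). \tag{12}$$
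The second assertion follows, since $(1-16\varepsilon)(1+\varepsilon)\le1-\varepsilon$.

It remains to estimate $N(x)$. For every $k$, (10) gives $-m_k(x)\le17s/16\le b/2$. For $k\le T$, (12) gives $3^{-k}m_k(x)\le b/2$. For $k>T$, (10) and (11) give
$$3^{-k}m_k(x)\le3^{-k}(m_k(p)+s)\le w_Tb\le b/2.$$
Hence $N(x)\le b/2\le m_T(x)$. □

**Lemma 3.4.** *Suppose that $V(u_0)$ contains some $a_k$, that $\theta_n\in(0,1]$, and that*
$$u_{n+1}\in\theta_nu_n+\mathcal P-\operatorname{cone}\{\nabla\varphi_0(u_0),\dots,\nabla\varphi_0(u_n)\},\quad n\ge0. \tag{13}$$
*Then $\|u_n\|\ge\frac12N(u_0)\prod_{k<n}\theta_k$ for all $n\ge0$.*

*Proof.* Let $T_n$ be the largest $T$ with $a_T\in V(u_0)\cup\dots\cup V(u_n)$. By (9), each gradient in (13) is a nonnegative combination of vectors $-z_j$ and of vectors $a_j$ with $j\le T_n$. By (7) and Lemma 3.1, the functional $m_{T_n}$ is nonpositive on these vectors. It is nonnegative on $\mathcal P$. Therefore
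$$m_{T_n}(u_{n+1})\ge\theta_n\,m_{T_n}(u_n).$$
If $T_{n+1}>T_n$, then $a_{T_{n+1}}\in V(u_{n+1})$, and Lemma 3.3 gives
$$m_{T_{n+1}}(u_{n+1})\ge(1-3^{-T_{n+1}})\,m_{T_n}(u_{n+1}).$$
Each factor $1-3^{-T}$ occurs at most once, and $\prod_{T\ge1}(1-3^{-T})\ge1-\sum_{T\ge1}3^{-T}=\frac12$. Also $m_{T_0}(u_0)\ge N(u_0)$ by Lemma 3.3. Hence
$$\|u_n\|\ge m_{T_n}(u_n)\ge\tfrac12N(u_0)\prod_{k<n}\theta_k.\qquad\square$$

We must still exclude sequences that approach $0$ using only the vectors $-z_k$. Put $Z_K=\operatorname{cone}\{z_j:j\ge K\}$.

**Lemma 3.5.** *For each $K\ge1$ there is $c_K\in(0,1]$ with the following property. If $-z_K\in V(x)\subset\{-z_j:j\ge K\}$, then*
$$N(x+y)\ge c_KN(x),\quad\forall y\in Z_K.$$

*Proof.* Let $J=\{j:-z_j\in V(x)\}$, so that $K\in J$ and $m_j(p)=-s$ for $j\in J$. By (9), $p=x+q/8$ with $q\in s\operatorname{conv}\{z_j:j\in J\}\subset Z_K$. Put $e=x+y$ and $\nu=N(e)$. Then
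$$y=e-p+q/8. \tag{14}$$
We shall bound $s$ by a multiple of $\nu$.

Let $E_k=(k+K+1)/\sqrt k$. For $i>K$, define a linear functional and a number by
$$D_i(u)=\frac{E_im_i(u)-E_Km_K(u)}{i-K},\qquad Q_i=\frac{E_i-E_K}{i-K},$$
and write $D=D_{K+1}$. By (7), $E_km_k(z_j)=\sqrt j\,\big(1-\frac{j-K}{k+j+1}\big)$. Hence
$$D_i(z_j)=\frac{\sqrt j\,(j-K)}{(K+j+1)(i+j+1)},$$
and consequently
$$0\le D_i(u)\le D(u),\quad\forall u\in Z_K,\ i>K. \tag{15}$$
A direct computation gives
$$Q_i=\frac{i-K}{\sqrt i\,(\sqrt i+\sqrt K)^2}-\frac1{\sqrt{iK}\,(\sqrt i+\sqrt K)}.$$
In particular, $Q_{K+1}=-\delta$, where $\delta=K^{-1/2}(\sqrt K+\sqrt{K+1})^{-2}$. The subtracted fraction in $Q_i$ is at most $2\delta$, since $\sqrt i\ge(\sqrt i+\sqrt K)/2$ and $i\ge K+1$. Therefore, for $i>K$,
$$D(z_i)\le\frac{i-K}{\sqrt i\,(i+K)}\le\frac{2(i-K)}{\sqrt i\,(\sqrt i+\sqrt K)^2}\le2Q_i+4\delta. \tag{16}$$
Both $E_K$ and $E_i/(i-K)$ are at most $2K+2$. With $M=(2K+2)(3^{K+1}+1)$, it follows from (8) that
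$$D(e)\le M\nu,\qquad D_i(e)\ge-M\nu\quad(i>K). \tag{17}$$

Now choose $i\in J$ for which $D(z_i)$ is largest, so that $D(q)\le sD(z_i)$. Since $m_K(p)=-s$ and $m_{K+1}(p)\ge-s$, we have $D(p)\ge-sQ_{K+1}=s\delta$. By (14) and (17),
$$D(y)\le M\nu-s\delta+\frac s8D(z_i). \tag{18}$$
We claim that
$$\frac s8D(z_i)\le\frac14\big(D(y)+M\nu\big)+\frac12s\delta. \tag{19}$$
If $i=K$, the left side vanishes and the right side is nonnegative by (15). If $i>K$, then $D_i(p)=-sQ_i$. In this case (14), (15) and (17) give
$$D(y)\ge D_i(y)=D_i(e)+sQ_i+\tfrac18D_i(q)\ge-M\nu+sQ_i,$$
and (19) follows from (16).

Combining (18) and (19), we get $\frac34D(y)+\frac12s\delta\le\frac54M\nu$. Thus $s\le5M\nu/(2\delta)$. By (10), $-m_k(x)\le17s/16\le3M\nu/\delta$ for all $k$. Since $m_k(y)\ge0$, we also have $3^{-k}m_k(x)\le3^{-k}m_k(e)\le\nu$. The lemma follows with $c_K=\delta/(3M)$. □

*Proof of Theorem 3.1.* First let $\mathcal H=L^2(0,1)$ and $\varphi=\varphi_0$. Let $\{x_n\}$ be a forward sequence with $x_0\ne0$. Let $n_*$ be the first $n$ for which $V(x_n)$ contains some $a_k$, with $n_*=\infty$ if there is none.

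If $n_*=0$, put $\kappa=N(x_0)$. Otherwise, for $n<n_*$, let $K_n$ be the least $K$ with $-z_K\in V(x_0)\cup\dots\cup V(x_n)$, and put $\kappa=c_1c_2\cdots c_{K_0}N(x_0)$. In both cases $\kappa$ is positive and depends only on $x_0$.

We show by induction that, for all finite $n$ with $1\le n\le n_*$,
$$N(x_n)\ge N(x_0)\prod_{K=K_{n-1}}^{K_0}c_K. \tag{20}$$
Let $K=K_{n-1}$, and let $l\le n-1$ be the first index with $K_l=K$. Then $x_l$ satisfies the hypothesis of Lemma 3.5. By (5) and (9), $x_n-x_l\in Z_K$. Hence $N(x_n)\ge c_KN(x_l)$. If $l=0$, this is (20). If $l>0$, then $K_{l-1}>K$, and (20) follows from the induction hypothesis for $x_l$.

Thus $\|x_n\|\ge N(x_n)\ge\kappa$ for all finite $n\le n_*$. Suppose that $n_*<\infty$. By (9), $-\nabla\varphi_0(x_k)\in\mathcal P$ for $k<n_*$. So $u_n=x_{n_*+n}$ satisfies (13) with $\theta_n=1$, and Lemma 3.4 gives $\|x_n\|\ge\frac12N(x_{n_*})\ge\kappa/2$ for $n\ge n_*$. We may therefore take $r(x_0)=\kappa/2$.

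Any infinite dimensional $\mathcal H$ is isometric to an orthogonal sum of copies of $L^2(0,1)$. For $x=(x^i)_i$, put $\varphi(x)=\sum_i\varphi_0(x^i)$. We have $\varphi_0(0)=0$, $\nabla\varphi_0(0)=0$ and
$$0\le\varphi_0(u+d)-\varphi_0(u)-\langle\nabla\varphi_0(u),d\rangle\le4\|d\|^2.$$
Summing over the components shows that $\varphi$ is finite, convex and Fréchet differentiable, with the $8$-Lipschitz gradient $(\nabla\varphi_0(x^i))_i$. Its only minimizer is $0$. Each component of a forward sequence for $\varphi$ is forward for $\varphi_0$. It remains to apply the first part to a nonzero component of $x_0$. □

**Corollary 3.1.** *Let $\mathcal H=L^2(0,1)$ and $x_0\neq0$. Each of the following stays at distance at least $r(x_0)$ from the origin:*

(i) *the solution of $x'(t)=-\nabla\varphi_0(x(t))$, $x(0)=x_0$, for $t\ge0$;*

(ii) *the proximal point sequence from $x_0$, with parameter $\frac18$, for the function $\frac12h^2$, whose only minimizer is $0$;*

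(iii) *the alternating projections from $(x_0,0)$ between the hyperplane $\mathcal H\times\{0\}$ and the closed convex cone $\{(u,t)\in\mathcal H\times\mathbb R:h(u)\le\sqrt8\,t\}$, which meet only at the origin.*

*Proof.* In (i), $x(t)$ is the limit of explicit Euler approximations, and these are forward sequences. In (ii), the proximal mapping is $x\mapsto p=x-\frac18\nabla\varphi_0(x)$. In (iii), projecting $(x,0)$ onto the cone amounts to minimizing $\|x-u\|^2+\frac18h(u)^2$, so the first component of the projection is again $p$. □

We now turn to constrained problems.

**Theorem 3.2.** *Let $\mathcal H$ be infinite dimensional, and let $\hat x$ be an interior point of $\mathcal C$. There is a convex function $\varphi$ with Lipschitz gradient and $\mathrm{Sol}(\mathcal C,\varphi)=\{\hat x\}$ such that the sequence (3) does not converge strongly to $\hat x$ for any $x_0\in\mathcal C\setminus\{\hat x\}$ and any $\varpi_n\ge0$.*

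*Proof.* Translate so that $\hat x=0$, and take $\varphi$ from Theorem 3.1. If $x_{n+1}$ is interior to $\mathcal C$, then (1) gives $x_{n+1}=x_n-\varpi_n\nabla\varphi(x_n)$. By Theorem 3.1, such a step cannot lead from a nonzero point to $0$. Hence $x_n\ne0$ for all $n$. If $x_n\to0$, then some tail of $\{x_n\}$ lies in the interior of $\mathcal C$. This tail is a forward sequence with a nonzero first term, contrary to Theorem 3.1. □

The positive cone has empty interior. On it we obtain a lower bound that also applies to the hybrid method.

**Theorem 3.3.** *Let $\mathcal H=L^2(0,1)$, $\mathcal C=\mathcal P$ and $\varphi=\varphi_0$. Suppose that, for some $c>0$,*
$$\mu\psi(x)-\phi(x)+cx\in\mathcal P,\quad\forall x\in\mathcal P. \tag{21}$$
*Then, for all $x_0\in\mathcal P\setminus\{0\}$, $\varpi_n\ge0$ and $\tau_n\in[0,1/c)$, the sequence (4) satisfies*
$$\|x_n\|\ge\frac12N(x_0)\prod_{k<n}(1-c\tau_k),\quad\forall n\ge0. \tag{22}$$
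*In particular, if $\sum_n\tau_n<\infty$, it stays at a positive distance from the minimizer. This includes the method (3).*

*Proof.* The set $V(x_0)$ contains some $a_k$. Otherwise (9) would give $p\in x_0+\mathcal P\subset\mathcal P$, while $m_j(p)=-s<0$ for some $j$, which is impossible.

Put $y_n=\tau_n\mu\psi(x_n)+(I-\tau_n\phi)x_n$. By (21), $y_n\in(1-c\tau_n)x_n+\mathcal P\subset\mathcal P$. Since $P_{\mathcal P}(u)=\max\{u,0\}\in u+\mathcal P$, we also have $x_{n+1}\in y_n+\mathcal P-\varpi_n\nabla\varphi_0(y_n)$. Thus the sequence $x_0,y_0,x_1,y_1,\dots$ satisfies (13) with the factors $1-c\tau_0,1,1-c\tau_1,1,\dots$. Lemma 3.4 gives (22). □

**Remark 3.2.** Condition (21) holds with $c=1$ when $\phi=I$, $\mu=1$ and $\psi$ is any contraction of $\mathcal P$ into itself. Suppose also that $\tau_n\in(0,1)$, $\tau_n\to0$ and $\varpi_n=\varpi\in(0,\frac14)$. By Lemma 2.3 and Theorem 3.3, for every $x_0\in\mathcal P\setminus\{0\}$,
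$$x_n\to0\iff\sum_n\tau_n=\infty.$$
For $\psi=0$, Lemma 2.2 gives $\|x_n\|\le\|x_0\|\prod_{k<n}(1-\tau_k)$, so (22) has the exact order.

For step sizes in the classical range, we can treat all constraint sets. The proof adapts the rotation through successive coordinate planes used by Hundal [10].

**Theorem 3.4.** *Fix $\mathcal C$ and $\varsigma>0$. Let $\mathcal F$ be the class of convex functions $\varphi:\mathcal H\to\mathbb R$ with $\varsigma$-Lipschitz gradient and $\mathrm{Sol}(\mathcal C,\varphi)\ne\emptyset$. The following are equivalent.*

(i) *$\mathcal C$ is boundedly compact.*

(ii) *For all $\varphi\in\mathcal F$, $x_0\in\mathcal C$ and $\varpi_n=\varpi\in(0,2/\varsigma)$, the sequence (3) converges strongly to a minimizer.*

(iii) *For all $\varphi\in\mathcal F$ and $x_0\in\mathcal C$, there are $\varpi_n\in[0,2/\varsigma]$ for which the sequence (3) converges strongly to a minimizer.*

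*Proof.* Lemma 2.2 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. After a translation and a dilation, we may assume that $0\in\mathcal C$ and that there are $y_n\in\mathcal C$ with $y_n\rightharpoonup0$ and $\|y_n\|\to1$. Passing to a subsequence and applying the Gram–Schmidt process, we find an orthonormal sequence $\{e_n\}$ with $\|y_n-e_n\|\le10^{-4n}$ for $n\ge1$.

We first construct nested sets. For $n\ge1$ and $1\le i\le4^n$, put $\alpha=i\pi/(2\cdot4^n)$ and
$$A_{n,i}=\overline{\operatorname{conv}}\Big\{0,\ \frac{\cos\alpha\;e_n+\sin\alpha\;e_{n+1}}{\cos\alpha+\sin\alpha},\ e_{n+1},\ e_{n+2},\dots\Big\}.$$
In lexicographic order, these sets form a decreasing sequence $A_1\supset A_2\supset\cdots$. Replacing every $e_j$ by $y_j$ gives a decreasing sequence $B_1\supset B_2\supset\cdots$ of subsets of $\mathcal C$. If $u\in\bigcap_kB_k$, then $\|u\|^2\le\sup_{j\ge n}|\langle u,y_j\rangle|$ for every $n$. Hence $\bigcap_kB_k=\{0\}$.

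Let $q_0=e_1/2$ and $q_k=P_{A_k}(q_{k-1})$. If $A_k=A_{n,i}$, then $q_k$ is the projection of $q_{k-1}$ onto the ray through $\cos\alpha\,e_n+\sin\alpha\,e_{n+1}$. Indeed, by induction this projection has norm at most $\frac12$, so it lies in $A_k$. The residual is a nonnegative multiple of $\sin\alpha\,e_n-\cos\alpha\,e_{n+1}$, so (1) holds. Consequently,
$$\|q_k\|\ge\frac12\prod_{n\ge1}\Big(\cos\frac{\pi}{2\cdot4^n}\Big)^{4^n}\ge\frac12\Big(1-\frac{\pi^2}{24}\Big)>\frac14.$$
Let $p_0=y_1/2$ and $p_k=P_{B_k}(p_{k-1})$. By Lemma 2.4 and the nonexpansiveness of projections,
$$\|p_k-q_k\|\le10^{-4}+\sum_{n\ge1}4^n10^{-2n}<\frac1{16}.$$
Thus $\frac3{16}\le\|p_k\|\le1$.

Next, choose $\varepsilon_k>0$ with $\sum_k\varepsilon_k\le\varsigma/2$ and $(k+4)\sum_{j>k}\varepsilon_j\le2^{-k-5}\varepsilon_k$ for all $k\ge1$. Define
$$\varphi(x)=\frac12\sum_{k\ge1}\varepsilon_k\operatorname{dist}(x,B_k)^2,\qquad\text{so that}\qquad\nabla\varphi=\sum_{k\ge1}\varepsilon_k(I-P_{B_k}).$$
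Then $\varphi\in\mathcal F$, and its only minimizer is $0$. For $\varpi\in[0,2/\varsigma]$, the operator $I-\varpi\nabla\varphi$ is a countable convex combination of $I$ and the $P_{B_k}$. So it is nonexpansive, fixes $0$ and maps $\mathcal C$ into $\mathcal C$.

Take $x_0=p_0$ and any $\varpi_n\in[0,2/\varsigma]$. We show that $\|x_n\|\ge\frac18$ for all $n$. Since each $x_n$ depends on finitely many steps, we may assume that $\sum_n\varpi_n=\infty$. As $\varepsilon_k\varpi_n\le1$, there are indices $0=n_0<n_1<\cdots$ with
$$k+3\le\varepsilon_k\sum_{n_{k-1}\le n<n_k}\varpi_n\le k+4.$$
Fix $k$. Put $u_{n_{k-1}}=p_{k-1}$ and $u_{n+1}=u_n-\varpi_n\varepsilon_k(u_n-p_k)$ for $n_{k-1}\le n<n_k$. These points lie on the segment $[p_{k-1},p_k]$. Hence $P_{B_k}(u_n)=p_k$, $u_n\in B_j$ for $j<k$, and $\|u_n\|\le1$. It follows that
$$\|u_n-\varpi_n\nabla\varphi(u_n)-u_{n+1}\|\le\varpi_n\sum_{j>k}\varepsilon_j,\qquad\|u_{n_k}-p_k\|\le \exp(-k-3).$$
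By nonexpansiveness,
$$\|x_{n_k}-p_k\|\le\|x_{n_{k-1}}-p_{k-1}\|+2^{-k-5}+\exp(-k-3).$$
Summing over $k$ gives $\|x_{n_k}-p_k\|\le\frac1{16}$, so $\|x_{n_k}\|\ge\frac18$. Since $\|x_n\|$ is nonincreasing, this bound holds for every $n$. Thus (iii) fails. □

Finally, we show that an arbitrarily small deflection of the gradient step restores strong convergence. The argument separates summable from nonsummable adaptive parameters, as in He, Xu, Dong and Mei [9].

**Proposition 3.1.** *In problem (2), let $\varpi\in(0,2/\varsigma)$, $U=P_{\mathcal C}(I-\varpi\nabla\varphi)$, $\theta\in(0,1)$ and $x_0\in\mathcal C$. Put $d_n=\|x_n-Ux_n\|$ and*
$$\tau_n=\frac{\theta d_n}{(1+\|x_n-x_0\|)(1+d_0+\dots+d_n)},\qquad x_{n+1}=U\big(\tau_nx_0+(1-\tau_n)x_n\big).$$
*Then $\|x_{n+1}-Ux_n\|\le\theta d_n$, and $\{x_n\}$ converges strongly to a minimizer. If $\mathcal C=\mathcal H$, each nonzero step makes an angle of at most $\arcsin\theta$ with $-\nabla\varphi(x_n)$.*

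*Proof.* By Lemma 2.2, $\|x_{n+1}-Ux_n\|\le\tau_n\|x_n-x_0\|\le\theta d_n$. This also gives the assertion on angles. By induction, $\|x_n-x^*\|\le\|x_0-x^*\|$ for every minimizer $x^*$. So $\{x_n\}$ and $\{d_n\}$ are bounded.

If $\sum_nd_n<\infty$, then $\sum_n\|x_{n+1}-x_n\|\le2\sum_nd_n<\infty$, and $\{x_n\}$ converges strongly to a fixed point of $U$. If $\sum_nd_n=\infty$, then no $d_n$ vanishes, $\tau_n\in(0,1)$ and $\tau_n\to0$. By the Abel–Dini theorem, $\sum_n\tau_n=\infty$. Lemma 2.3, with $\psi\equiv x_0$, completes the proof. □

## 4. Conclusions

In infinite dimensions, nonnegative step sizes, nonnegative momentum and the choice of a nonoptimal initial point cannot replace a modification such as (4). For the function (6), all forward sequences from a given nonzero point avoid one ball around the minimizer. Gradient projection with arbitrary nonnegative steps inherits the failure of strong convergence on sets with nonempty interior and on the positive cone of $L^2(0,1)$. On that cone, under (21), the condition $\sum_n\tau_n=\infty$ of [13] is necessary for norm convergence to the minimizer.

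Our results do not cover negative step sizes, variable metrics, or methods such as the extragradient method that use gradients at discarded trial points. We also do not know whether Theorem 3.4 remains true when arbitrary nonnegative step sizes are allowed in (iii).
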